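\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{I}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Sp}{\operatorname{Sp}}
\newtheorem*{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}

\title[The universal rate of blind Kriging on graphs]{The universal rate of blind Kriging for processes indexed by graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the worst-case minimax rate for Kriging a Gaussian process on a graph from a single sample, when its analytic spectral density is unknown. On every infinite connected graph of bounded degree, an explicit predictor has excess error $O(N^{-\alpha})$, where $N$ is the distance from the missing values to the edge of the observed region. No amenability, homogeneity or preliminary estimator is assumed. The exponent $\alpha$ is half the harmonic measure of an explicit segment. A half-line with a finite defect gives a lower bound of the same order.
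\end{abstract}

\maketitle

\section*{Introduction}

Measurements on road, sensor or social networks are often modeled by a Gaussian process whose covariance is a function $f(A)$ of the adjacency operator or of the Laplacian. The function $f$ is called the spectral density. This model appears in statistics \cite{EGL2}, in graph signal processing \cite{MSLR,PV} and in machine learning \cite{Bor}. Typically the network is irregular, only one realization is available, and some of its values are missing.\vskip .1in

When $f$ is known, the missing values are best predicted by Kriging \cite{Ste}. The effect of estimating the covariance has been studied for Euclidean fields \cite{PY,Bac} and for time series \cite{EGL1}. Espinasse and Loubes \cite{EL} posed this \emph{blind} problem on a general graph of bounded degree, for analytic $f$. They bound the risk under the hypothesis that $f$ can be estimated uniformly at some rate $r_N\to0$, and they leave lower bounds open. The Whittle estimator of \cite{EGL2} is parametric, and requires windows with negligible boundary and a limiting spectral measure. Other estimators, for finite graphs, are given in \cite{MSLR,PV,CL}. To our knowledge, none of these works decides whether blind Kriging is possible on every graph, or at what rate.

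The difficulty is that the predictor depends on $f$ at the frequencies present near the missing values, and the rest of the graph may not carry these frequencies at all. We prove that blind Kriging nevertheless succeeds at a polynomial rate on \emph{every} infinite connected graph of bounded degree. We also determine the worst-case minimax risk up to constants. If the degree is at most $d$ and the process is observed up to distance $N$ from the missing values, then
$$\sup_{\text{graphs}}\ \inf_{\text{predictors}}\ \sup_{f}\ \text{risk}\ \asymp\ N^{-\omega/2}.$$
For the Laplacian model, $\omega$ is the harmonic measure at $-1$ of the segment $[1-4/d,1]$ in the domain of analyticity of $f$. For the adjacency model on bipartite graphs, the segment is $[-2/d,2/d]$. We also obtain the exact rate on lattices with a finite defect that raises the spectral radius, such as $\Z^2$ with one extra edge.\vskip .1in

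The proof has two main steps. Connectedness forces the Ritz values of the Lanczos method \cite{Lan} to have small logarithmic energy. We then prove a sharp inequality which propagates the smallness of an analytic function from any measure of given energy. The links between Jacobi matrices, Ritz values and capacity are classical \cite{Sim,Kui}. So are the role of harmonic measure in extrapolation from a fixed set \cite{DT,Tre}, and the passage from a stability estimate to a statistical rate \cite{Don}. The closest relatives of our inequality are the Remez inequalities for polynomials, in terms of capacity \cite[\S3.1]{And} or of length \cite{TY}. Our proof of it uses Hadamard variations and a quadratic differential, in the manner of Schiffer.\vskip .1in

Section~\ref{s:not} describes the model and the risk. The spectral density is estimated in Section~\ref{s:est}, and the blind predictor is studied in Section~\ref{s:blind}. Section~\ref{s:low} contains the lower bounds and the lattice example. The lemmas are proved in the Appendix.

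\section{Notations and definitions}\label{s:not}

\subsection{Gaussian processes indexed by a graph}

Let $G$ be an infinite connected graph, with distance $d_G$ and balls $\Ball(x,r)=\{y:d_G(x,y)<r\}$. Fix an integer $d\ge3$. The following is our only assumption on the geometry, and it is in force throughout.

\begin{hyp}[G]
The operator $A$ on $l^2(G)$ is real and symmetric, with $\|A\|_{op}\le1$. For $i\neq j$, we have $A_{ij}\ge1/d$ if $i$ and $j$ are neighbors, and $A_{ij}=0$ otherwise.
\end{hyp}

This forces all degrees to be at most $d^2$. On any graph of degree at most $d$, it holds for the adjacency operator divided by $d$, which is the model of \cite{EL}. It also holds for $\Id-L/d$, where $L$ is the combinatorial Laplacian, and for the degree-normalized adjacency operator. We call $A$ \emph{bipartite} if $G$ is bipartite and the diagonal of $A$ vanishes.

Let $I=[-1,1]$ and let $\|\cdot\|_\infty$ be the uniform norm on $I$. For $U,U'\subset G$, we write $\K_{UU'}(h)$ for the corresponding block of $h(A)$, and $\K_U=\K_{UU}$. The coordinate projection onto $l^2(U)$ is $p_U$. For a subspace $V$ of $l^2(G)$, $\K_V(h)$ is the compression of $h(A)$ to $V$.

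Fix $\rho=e^\beta>1$ and let $T_k$ be the Chebyshev polynomials. Let $\Hs$ be the Hilbert space of real series
$$h=\sum_{k\ge0}h_kT_k,\qquad \|h\|_\rho^2=\sum_{k\ge0}\rho^{2k}h_k^2<\infty .$$
Its elements are holomorphic in the ellipse $D=\{\cos z:|\operatorname{Im}z|<\beta\}$. Given $0<m<M$, set
$$\F=\{f\in\Hs:\ \|f\|_\rho\le M,\ f\ge m\text{ on }I\}.$$
Every function that is positive and analytic on $I$ belongs to such a class. On $\F$ we have $\|f\|_\infty\le\bar M:=M(1-\rho^{-2})^{-1/2}$. We consider a centered Gaussian process $(X_i)_{i\in G}$ with covariance $f(A)$, where $A$ and $\F$ are known and $f\in\F$ is unknown.

Unless otherwise stated, the positive constants $c,C$ depend only on $d,\rho,m,M$. Truncating the Chebyshev series gives
\begin{equation}\label{e:loc}
\Big\|h-\sum_{j\le k}h_jT_j\Big\|_\infty\le C\rho^{-k}\|h\|_\rho,\qquad
\|\K_{UU'}(h)\|_{op}\le C\rho^{-d_G(U,U')}\|h\|_\rho .
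\end{equation}
The derivatives of the functions of $\F$ are uniformly bounded on compact subsets of $D$. Hence $|f|\ge m/2$ on a fixed smaller ellipse, and in the same way
\begin{equation}\label{e:inv}
\|\K_{UU'}(1/f)\|_{op}\le Ce^{-c\,d_G(U,U')},\qquad f\in\F .
\end{equation}

\subsection{Blind prediction and minimax risk}

Let $B\subset G$ be the finite nonempty set of missing sites and let $O=G\setminus B$. Given a finite window $G_N\supset B$, we observe $X$ on $O_N=G_N\setminus B$. Following \cite{EL}, we measure the window by
$$m_N=\frac1{d_G(B,G\setminus G_N)} .$$
For $Z_B=a^TX_B$ with $\|a\|_2=1$, the ideal predictor is $\tilde Z_B=\E[Z_B\mid X_O]$. Any predictor $\hat Z_B$ computed from $X_{O_N}$ satisfies
$$\E(Z_B-\hat Z_B)^2=\E(Z_B-\tilde Z_B)^2+\E(\tilde Z_B-\hat Z_B)^2 .$$
Only the last term depends on the procedure. We therefore define
$$\Rk_N(\hat Z,f)=\sup_{\|a\|_2=1}\E\big[(\hat Z_B-\tilde Z_B)^2\big]^{1/2},\qquad
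\Rk_N^*=\inf_{\hat Z}\sup_{f\in\F}\Rk_N(\hat Z,f),$$
where the infimum runs over all measurable predictors.

For a segment $E\subset I$, let $\omega_E$ be its harmonic measure in $D$. This is the continuous function on $\bar D$ which is harmonic in $D\setminus E$, equal to $1$ on $E$ and to $0$ on $\partial D$. Our exponents are
$$\alpha_1=\tfrac12\,\omega_{[1-4/d,\,1]}(-1),\qquad \alpha_2=\tfrac12\,\omega_{[-2/d,\,2/d]}(-1).$$
Both lie in $(0,1/2)$, and for fixed $\rho$ both are of order $1/\log d$. We write $\alpha=\alpha_2$ when $A$ is bipartite and $\alpha=\alpha_1$ otherwise.

\section{Estimation of the spectral density on an arbitrary graph}\label{s:est}

Suppose that $O_N$ contains $q\ge1$ disjoint balls $\Ball(x_i,r)$, where $r\ge2$ is an integer. Set
$$V_i=\operatorname{span}\{A^j\delta_{x_i}:0\le j<r\},\qquad V=V_1\oplus\dots\oplus V_q,\qquad \ell=qr .$$
The space $V$ is supported in $O_N$. Let $Y$ be the orthogonal projection of $X_{O_N}$ onto $V$, and define
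$$\check f=\operatorname*{argmin}_{h\in\Hs}\ \big\|YY^T-\K_V(h)\big\|_{HS}^2+\|h\|_\rho^2,\qquad
\hat f_N=\min\big(\bar M,\max(m,\check f)\big).$$
Here $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. For a large enough constant $C_0=C_0(d,\rho,m,M)$, put
$$\varepsilon=\ell^{-\alpha}\exp\Big(C_0\frac{\log^2\ell}{r}\Big).$$

\begin{thm}\label{t:est}
For every $f\in\F$,
$$\sup_{t\in I}\E\big[(\hat f_N(t)-f(t))^2\big]^{1/2}\le C\varepsilon,\qquad
\E\big[\|\hat f_N-f\|_\infty^4\big]^{1/4}\le C\varepsilon\log\ell .$$
\end{thm}

For $q=1$ we have $\varepsilon\le Cr^{-\alpha}$, and $r$ can be taken of order $1/m_N$. So, as $m_N\to0$, the hypothesis of \cite{EL} on a preliminary estimator holds on every graph, with $r_N=Cm_N^\alpha\log(1/m_N)$.

\begin{proof}
The geometry enters through the following lemma.

\begin{lem}\label{l:ritz}
Each $V_i$ has dimension $r$. The eigenvalues $\lambda_1,\dots,\lambda_r\in I$ of the compression of $A$ to $V_i$, called Ritz values, satisfy
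$$\prod_{j\ne k}|\lambda_j-\lambda_k|\ge d^{-r(r-1)} .$$
If $A$ is bipartite, they form a set symmetric about $0$.
\end{lem}

We must extrapolate from these points, knowing nothing else about their position. We work in the angle variable, on the cylinder
$$S=\{z\in\mathbb C/2\pi\Z:\ |\operatorname{Im}z|<\beta\},\qquad \T=\mathbb R/2\pi\Z\subset S .$$
The energy of a probability measure $\sigma$ on $\T$ is
$$\En(\sigma)=-\iint\log|e^{is}-e^{it}|\,d\sigma(s)\,d\sigma(t)=\sum_{k\ge1}\frac{|\hat\sigma(k)|^2}{k}.$$
Call $E\subset\T$ \emph{elementary} if it is a nonempty finite union of nondegenerate closed arcs. Let $\gamma(E)=-\log\operatorname{cap}E$ be the least energy of a probability measure on $E$. Let $u_E$ be the continuous function on $\bar S$ which is harmonic in $S\setminus E$, equal to $0$ on $E$ and to $1$ on $\partial S$. The arc $E=[-\phi,\phi]$ has $\gamma(E)=\gamma$ when $\sin(\phi/2)=e^{-\gamma}$. For this arc we set $U_\beta(\gamma)=u_E(\pi)$.

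\begin{lem}\label{l:arc}
For every elementary set $E$,
$$\max_\T u_E\le U_\beta(\gamma(E)).$$
The function $U_\beta$ is nondecreasing, and it is $C^1$ on $(0,\infty)$.
\end{lem}

The next lemma passes from sets to measures without a logarithmic loss.

\begin{lem}\label{l:energy}
Let $\gamma>0$, $\eta\ge0$, and let $\sigma$ be a probability measure on $\T$ with $\En(\sigma)\le\gamma+\eta$. Let $w\ge0$ be continuous on $\bar S$ and subharmonic in $S$. For every integer $K\ge1$,
$$\max_\T w\le K\big(U_\beta(\gamma)+C\eta\big)+C\Big(1+\int w\,d\sigma+\int_{\partial S}(w-K)^+\,|dz|\Big),$$
where $C$ depends only on $\beta$ and $\gamma$.
\end{lem}

These lemmas yield a stability estimate for the scalar product
$$[h,g]=\langle h,g\rangle_\rho+\operatorname{Tr}\big(\K_V(h)\K_V(g)\big).$$

\begin{lem}\label{l:stab}
For every $h\in\Hs$, we have $\|h\|_\infty\le C\varepsilon\,[h,h]^{1/2}$.
\end{lem}

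We can now conclude. Let $\mathcal L=[\,\cdot\,,g]$ be a continuous linear form on $\Hs$. The normal equations give $\mathcal L(\check f)=Y^T\K_V(g)Y$. This variable has mean $\mathcal L(f)-\langle f,g\rangle_\rho$ and variance at most $2\bar M^2\|\K_V(g)\|_{HS}^2$. The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. Hence
\begin{equation}\label{e:form}
\E\big[\mathcal L(\check f-f)^4\big]^{1/4}\le C[g,g]^{1/2}=C\sup_{[h,h]\le1}|\mathcal L(h)| .
\end{equation}
Clipping to $[m,\bar M]$ can only reduce the error. The first claim thus follows from Lemma~\ref{l:stab} with $\mathcal L(h)=h(t)$. For $\mathcal L(h)=h_k$, the supremum in \eqref{e:form} is at most $\min(C\varepsilon,\rho^{-k})$. Summing over $k$ gives the second claim, since $\varepsilon\ge\ell^{-1/2}$.
\end{proof}

\section{Prediction in the blind case}\label{s:blind}

Let $W=\{x\in O:d_G(x,B)<r\}$. Suppose that $W\subset O_N$, and that the $q$ balls lie at distance at least $2r$ from $B$. We use the plug-in predictor of \cite{EL} with the estimator above:
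$$\hat Z_B=a^T\K_{BW}(\hat f_N)\,\K_W(\hat f_N)^{-1}X_W .$$

\begin{thm}\label{t:up}
For every $f\in\F$, this predictor satisfies $\Rk_N(\hat Z,f)\le C\varepsilon$. In particular, for every graph, every finite set $B$ and every window,
$$\Rk_N^*\le C\,m_N^{\alpha}.$$
\end{thm}

The constant does not depend on the graph, on the size of $B$ or on the shape of the window.

\begin{proof}
Let $\bar Z_B=\E[Z_B\mid X_W]$. The error splits into a bias term and an estimation term.

\begin{lem}\label{l:plug}
Uniformly in $f\in\F$ and $\|a\|_2=1$,
\begin{align*}
\E(\tilde Z_B-\bar Z_B)^2&\le Ce^{-cr},\\
\E(\hat Z_B-\bar Z_B)^2&\le C\sup_{t\in\Sp(A)}\E(\hat f_N(t)-f(t))^2+C\rho^{-2r}\dim V .
\end{align*}
\end{lem}

By Theorem~\ref{t:est}, the risk is at most $C\varepsilon+C\sqrt\ell\,e^{-cr}$. Since $\log\ell\le cr+\log^2\ell/(4cr)$, the second term is also at most $C\varepsilon$.

For the last claim, take $q=1$, $r=\lfloor1/(4m_N)\rfloor$, and any vertex $x_1$ at distance $3r$ from $B$. If this gives $r<2$, the predictor $0$ suffices.
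\end{proof}

Using many balls gives a bound in terms of the number of observations.

\begin{cor}
Fix $G$, $A$, $B$ and a vertex $o$. Let $G_N=\Ball(o,N)$ and $n=\sharp G_N$. Then $\Rk^*_N\le n^{-c}$ for all large $N$. If $v(r)=\sup_x\sharp\Ball(x,r)$ satisfies $\log v(r)=o(r)$, then $\Rk_N^*\le n^{-\alpha+o(1)}$.
\end{cor}

\begin{proof}
Let $N$ be large and $r\le N/2$. Take a maximal family of disjoint $r$-balls centered in $\Ball(o,N-r)$. The concentric $3r$-balls cover $G_N$. After discarding the centers at distance less than $3r$ from $B$, at least $n/v(3r)-v(3r)\,\sharp B$ balls remain.

We always have $v(r)\le d^{2r}$. We may therefore take $r=\lfloor\log n/(24\log d)\rfloor$ and $q=\lceil n^\tau\rceil$ for any $0<\tau<1/2$. Then $\varepsilon\le n^{-\alpha\tau+C\tau^2+o(1)}$, and a small $\tau$ gives the first claim.

Under subexponential growth, $\log n=o(N)$. For any fixed $t>0$ we may take $r=\lceil t\log n\rceil$ and $q=n^{1-o(1)}$. Then $\varepsilon\le n^{-\alpha+C_0/t+o(1)}$, and $t$ is arbitrary.
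\end{proof}

\section{Lower bounds}\label{s:low}

For $s>d$, let $G^{(s)}$ be the following graph. Take vertices $b_i,c_i$ for $i\in\Z/s\Z$, and join $b_i$ to $c_j$ when $j-i\in\{0,\dots,d-1\}$. Delete the edge $b_0c_2$, and attach a half-line $y_1,y_2,\dots$ by the edge $b_0y_1$. This graph is simple, connected and bipartite, with maximal degree $d$. As window we take $G_N=G^{(s)}\setminus\{y_j:j\ge N\}$.

\begin{thm}\label{t:low}
On $G^{(s)}$, let $A$ be either $\Id-L/d$, so that $\alpha=\alpha_1$, or the adjacency operator divided by $d$, so that $\alpha=\alpha_2$.
\begin{enumerate}
\item Let $N\ge C$, $s=\lceil\log^3N\rceil$ and $B=\{b_i:i\in\Z/s\Z\}$. Then $m_N=1/N$, $\sharp G_N\le2N$, and
$$\Rk_N^*\ge c\,m_N^\alpha .$$
\item For every $\eta>0$, there are a fixed $s$ and a fixed singleton $B$ such that $\Rk_N^*\ge m_N^{\alpha+\eta}$ for all large $N$.
\end{enumerate}
Both bounds still hold if an independent copy of $X_{O_N}$ is also observed.
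\end{thm}

Together, Theorems~\ref{t:up} and~\ref{t:low} give the exact worst-case rates
$$\sup\Rk_N^*\asymp N^{-\alpha_1},\qquad \sup_{A\text{ bipartite}}\Rk_N^*\asymp N^{-\alpha_2},$$
where the suprema run over all $(G,A,B,G_N)$ satisfying (G) with $m_N\le1/N$. The first order is attained by Laplacians and the second by adjacency operators. For adjacency operators of all simple graphs, bipartite or not, we only obtain that the worst-case risk lies between these two orders.

The harmonic measure also gives the exact rate on individual graphs.

\begin{thm}\label{t:lat}
Let $G$ be a connected graph of degree at most $d$, obtained from $\Z^\nu$ by adding or removing finitely many vertices and edges. Let $A$ be its adjacency operator divided by $d$, and assume that $\lambda:=\|A\|_{op}>2\nu/d$. Let $B$ be any singleton, let $G_N$ be the box $[-N,N]^\nu$ with the same modifications, and let $n=\sharp G_N$. Then, as $N\to\infty$,
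$$\Rk_N^*\asymp n^{-\omega_E(\lambda)/2},\qquad E=[-2\nu/d,2\nu/d],$$
with constants that may also depend on $G$ and $B$.
\end{thm}

For example, take the lattice $\Z^2$ discussed in \cite{EL}, add one edge $xy$, and let $d=5$. By recurrence of $\Z^2$, there is a finitely supported $v$ with $v_x=v_y=1$ and lattice Dirichlet energy less than $2$. Then $5\langle v,Av\rangle>4\|v\|_2^2$, so $\lambda>4/5$. At every site, the minimax risk is therefore of order $N^{-\omega_E(\lambda)}$ with $\omega_E(\lambda)<1$. One extra edge costs a power of $N$ relative to the parametric rate $1/N$.

\begin{proof}[Proof of Theorem~\ref{t:low}]
We use a two-point bound and a family of extremal perturbations.

\begin{lem}\label{l:two}
If $\|h\|_\rho\le2$ and $\|\K_{O_N}(h)\|_{HS}\le2$, then $\Rk_N^*\ge c\,\|\K_{O_NB}(h)\|_{op}$, even when an independent copy of $X_{O_N}$ is observed.
\end{lem}

\begin{lem}\label{l:cheb}
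Let $E\subset I$ be a segment. On $I$, the function $\omega_E$ decreases as one moves away from $E$. For every $n\ge2$ there is $h\in\Hs$, negative to the left of $E$ and positive to its right, such that
\begin{gather*}
\|h\|_\rho\le2,\qquad \|h'\|_\infty\le C\|h\|_\infty\log^2n,\\
|h|\le n^{-\omega_E/2}\ \text{ on } I,\qquad |h|\ge c\,n^{-\omega_E/2}\ \text{ on }I\setminus E .
\end{gather*}
Here $c$ and $C$ depend only on $\rho$ and $E$.
\end{lem}

Let $E=[1-4/d,1]$ in the Laplacian case and $E=[-2/d,2/d]$ in the adjacency case. The compression of $A$ to the half-line has spectrum in $E$. By the min-max principle, the spectral projection of $A$ on $I\setminus E$ has rank at most $4s$.

For (1), take $h$ from Lemma~\ref{l:cheb} with $n=N$. Then $\|h\|_\infty\le N^{-\alpha}$. For large $N$ we have $h(1)-h(-1)\ge cN^{-\alpha}$ and
$$\|\K_{O_N}(h)\|_{HS}\le\sqrt{2N}\,N^{-1/2}+\sqrt{4s}\,N^{-\alpha}\le2 .$$
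Let $a$ and $a'$ be the normalized indicators of $\{b_i\}$ and $\{c_i\}$, and let $v_\pm=(a\pm a')/\sqrt2$. Counting edges gives $\langle v_\pm,(\Id\mp A)v_\pm\rangle\le1/s$. The spectral theorem then gives $|\langle v_\pm,h(A)v_\pm\rangle-h(\pm1)|\le\|h'\|_\infty/s$. Therefore
$$2\langle a',h(A)a\rangle=\langle v_+,h(A)v_+\rangle-\langle v_-,h(A)v_-\rangle\ge\Big(c-\frac{C}{\log N}\Big)N^{-\alpha}.$$
Since $a'$ is supported in $O_N$, Lemma~\ref{l:two} proves (1).

Part (2) rests on a general fact about outlying eigenvalues.

\begin{lem}\label{l:out}
Fix $A$, a segment $E\subset I$ and $B=\{o\}$. Suppose that the spectral projection of $A$ on $I\setminus E$ has finite rank, and that $\lambda\notin E$ has an eigenvector which does not vanish at $o$. Suppose that $m_N\to0$ and that $n=\sharp G_N$ is at most polynomial in $1/m_N$. Then
$$\liminf_{N\to\infty}\ n^{\omega_E(\lambda)/2}\,\Rk_N^*>0,$$
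even when an independent copy is observed.
\end{lem}

For large fixed $s$, the vector $v_-$ shows that $\lambda=\min\Sp(A)\le-1+1/s$. This point lies outside $E$, so it is an eigenvalue. Choose $o$ in the support of an eigenvector. We have $n\sim1/m_N$ as $N\to\infty$, and $\omega_E(\lambda)\to2\alpha$ as $s\to\infty$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lat}]
Outside a finite set, $A$ agrees with the lattice operator, whose spectrum is $E$. So the spectral projection of $A$ on $I\setminus E$ has finite rank. By the Perron--Frobenius argument, $\lambda$ is an eigenvalue with a strictly positive eigenvector. Lemma~\ref{l:out} gives the lower bound.

For the upper bound, run the same procedure with $r=\lfloor N/8\rfloor$ and $V=l^2(Q)$, where $Q=[N/2,N]^\nu\cap\Z^\nu$. The proofs of \eqref{e:form} and Lemma~\ref{l:plug} apply to any subspace supported in $O_N$ at distance at least $2r$ from $B$. It therefore suffices to replace Lemma~\ref{l:stab} by the following estimate.

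\begin{lem}\label{l:lat}
For this choice of $V$, for large $N$ and $|t|\le\lambda$, we have
$$|h(t)|\le Cn^{-\omega_E(\lambda)/2}[h,h]^{1/2},\qquad h\in\Hs,$$
where $C$ may depend on $G$.
\end{lem}

The remaining terms in Lemma~\ref{l:plug} are exponentially small in $N$.
\end{proof}

Smoothness alone could not replace analyticity in Theorem~\ref{t:up}. In the setting of Lemma~\ref{l:out}, let $h$ be a $C^\infty$ bump at $\lambda$ which vanishes on the rest of the spectrum. Then $h(A)$ has finite rank and $\K_{OB}(h)\ne0$. The proof of Lemma~\ref{l:two} shows that, for small $\tau>0$, no predictor is consistent under both $f=1$ and $f=1+\tau h$.

\section{Appendix}

We use the basic theory of equilibrium measures, capacity and Green functions as presented in \cite{Ran}.

\begin{proof}[Proof of Lemma~\ref{l:ritz}]
Write $x=x_i$. Since $G$ is infinite, connected and locally finite, for every $j$ there is a vertex $y$ at distance $j$ from $x$. The vectors $A^k\delta_x$ with $k<j$ vanish at $y$. The entry $(A^j\delta_x)_y$ is a sum over geodesics, so it is at least $d^{-j}$. Thus $A^j\delta_x$ is at distance at least $d^{-j}$ from the span of its predecessors. The Gram determinant of $(A^j\delta_x)_{j<r}$ is therefore at least $d^{-r(r-1)}$.

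Let $J$ be the compression of $A$ to $V_i$. Then $A^j\delta_x=J^j\delta_x$ for $j<r$. Let $\xi_k$ be the coordinates of $\delta_x$ in an orthonormal eigenbasis of $J$. By Vandermonde's formula, the same Gram determinant equals
$$\prod_k\xi_k^2\ \prod_{j\neq k}|\lambda_j-\lambda_k|,$$
and $|\xi_k|\le1$. Finally, if $A$ is bipartite, changing signs on one side of $G$ preserves $V_i$ and conjugates $J$ to $-J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:arc}]
The case $E=\T$ is trivial, and the monotonicity of $U_\beta$ follows from the maximum principle. Fix $\gamma>0$ and $p\ge1$. We maximize $u_E(t)$ over $t\in\T$ and over the elementary sets with at most $p$ arcs and $\gamma(E)=\gamma$.

\emph{Step 1: the maximum is attained.} Take a maximizing sequence $(E_n,t_n)$. We may assume that $t_n\to t$ and that each arc converges to an arc or to a point. Let $E$ be the union of the nondegenerate limits. Capacity is continuous along monotone sequences of compact sets and ignores finite sets, so $\gamma(E)=\gamma$. In particular $E$ is neither empty nor $\T$.

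Shorten each limit arc by $\delta$ at both ends to get $E^\delta$. For large $n$ we have $E^\delta\subset E_n$, so $\limsup u_{E_n}(t_n)\le u_{E^\delta}(t)$. Moreover $0\le u_{E^\delta}-u_E\le\max_Eu_{E^\delta}$. This tends to $0$ with $\delta$, because each point of $E$ is within $\delta$ of an arc of fixed length contained in $E^\delta$. So $(E,t)$ is a maximizer, and $t\notin E$ since the maximum is positive. After merging, we may assume that the arcs of $E$ are disjoint.

\emph{Step 2: variation of an endpoint.} Put $u=u_E$. Let $\Gamma$ be the Green function of $S\setminus E$ with pole $-\log|z-t|$. Let $\mu_E$ be the equilibrium measure of $E$, and set
\begin{equation}\label{e:g}
g(z)=g_E(z)=\gamma(E)+\int\log\Big|2\sin\frac{z-\theta}2\Big|\,d\mu_E(\theta).
\end{equation}
The functions $u,\Gamma,g$ are invariant under conjugation, vanish on $E$, and are positive in $S\setminus E$. Write $z=x+iy$. Since $|2\sin(z/2)|^2=2(\cosh y-\cos x)$, we have $g_y>0$ for $y>0$.

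Near an endpoint $e$ of $E$, use the coordinate $s=\pm(z-e)$ which is positive in the adjacent gap. Schwarz reflection in the variable $\sqrt s$ shows that each $v\in\{u,\Gamma,g\}$ has the form
\begin{equation}\label{e:tip}
v=\operatorname{Re}\big(\sqrt s\,\Psi_v(s)\big),
\end{equation}
with $\Psi_v$ holomorphic near $0$ and real on the real axis. By Hopf's lemma, $\kappa_e(v):=\Psi_v(0)>0$. The three functions depend continuously on the endpoints of $E$. Hence so do the functions $\Psi_v$, on a fixed small disk. On $E$ near $e$, the measure $\Delta v/2\pi$ has density $\kappa_e(v)(1+O(|s|))/(2\pi\sqrt{|s|})$. For $v=\Gamma$ this is the harmonic measure $\mathrm{hm}_E$ of $S\setminus E$ at $t$, and for $v=g$ it is $\mu_E$.

Let $E'$ be obtained by moving $e$ a distance $\delta$ into the gap. The Poisson representation and Fubini's theorem give, respectively,
$$u_E(t)-u_{E'}(t)=\int_{E'\setminus E}u_E\,d\,\mathrm{hm}_{E'},\qquad
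\gamma(E)-\gamma(E')=\int_{E'\setminus E}g_E\,d\mu_{E'} .$$
Since $\int_0^\delta\sqrt{s/(\delta-s)}\,ds=\pi\delta/2$, the derivatives of $u_E(t)$ and $\gamma(E)$ in this direction are
$$-\tfrac14\kappa_e(u)\kappa_e(\Gamma)\qquad\text{and}\qquad-\tfrac14\kappa_e(g)^2 .$$
They are continuous, so both quantities are $C^1$ functions of the endpoints. This computation does not use maximality, and it shows in particular that $U_\beta$ is $C^1$. At our maximizer, Lagrange's rule gives $\Lambda>0$ such that
\begin{equation}\label{e:lag}
\kappa_e(u)\kappa_e(\Gamma)=\Lambda\,\kappa_e(g)^2\qquad\text{for every endpoint }e .
\end{equation}

\emph{Step 3: a holomorphic function.} Write $v'=v_x-iv_y$, and set
$$H=u'\,\Gamma'-\Lambda\,(g')^2 .$$
We claim that $H$ is holomorphic in all of $S$. Across the interior of an arc of $E$, each $v'$ continues analytically to $-v'$, so products of two such derivatives extend. At an endpoint, \eqref{e:tip} shows that $H$ has at most a simple pole, and \eqref{e:lag} says that its residue vanishes. At $t$, the function $\Gamma'$ has a simple pole. But $u_x(t)=0$ by maximality and $u_y(t)=0$ by symmetry, so $u'(t)=0$. This proves the claim. By reflection, $H$ also extends across $\partial S$.

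On the circle $y=\beta$ we have $u_x=\Gamma_x=0$, $u_y>0$ and $\Gamma_y<0$. There,
$$H=-u_y\Gamma_y+\Lambda\,(g_y+ig_x)^2 .$$
The first term is positive. The second avoids $(-\infty,0]$, because $g_y>0$. So $H$ avoids $(-\infty,0]$ on this circle, and by symmetry on all of $\partial S$. For every $b\ge0$, the function $H+b$ thus has winding number zero along both boundary circles. By the argument principle it has no zero in $S$. Hence $H$ omits $(-\infty,0]$ throughout $S$.

\emph{Step 4: conclusion.} Suppose that $x\in\T\setminus E$, $x\neq t$, satisfies $u_x(x)=0$. Then $H(x)=-\Lambda g_x(x)^2\le0$, which is impossible. By Rolle's theorem, every gap of $E$ contains a zero of $u_x$. So there is only one gap. Its midpoint is a zero of $u_x$ by symmetry, and must therefore be $t$. The maximum is thus $U_\beta(\gamma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:energy}]
Set $u_\emptyset=1$. We first show that, for $E$ elementary or empty,
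\begin{equation}\label{e:layer}
\max_\T u_E\le U_\beta(\gamma)+C\eta+C\xi,\qquad \xi:=\int u_E\,d\sigma .
\end{equation}
Since $u_E\le1$, we may assume that $\eta\le1$ and $\xi\le1/4$. In particular $E\ne\emptyset$. The signed measure $\sigma-\mu_E$ has nonnegative energy. With $g_E$ as in \eqref{e:g}, this reads
$$\gamma(E)\le\En(\sigma)+2\int g_E\,d\sigma .$$
Let $b=\log(2\cosh(\beta/2))$. We have $g_E\le\gamma(E)+b$ on $\partial S$, hence $g_E\le(\gamma(E)+b)u_E$ in $S$. It follows that
$$\gamma(E)\le\gamma+\eta+2(\gamma(E)+b)\xi .$$
As $\xi\le1/4$, this gives first $\gamma(E)+b\le2(\gamma+1+b)$, and then $\gamma(E)\le\gamma+\eta+C\xi$. Lemma~\ref{l:arc} now yields \eqref{e:layer}.

Next we decompose $w$ into layers. Put $w_0=w$ and $E_{-1}=\emptyset$. For $0\le j<K$, choose a set $E_j$, elementary or empty, such that
$$E_{j-1}\cup\{x\in\T:w_j(x)\le1\}\ \subset\ E_j\ \subset\ \{x\in\T:w_j(x)<2\},$$
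and put $w_{j+1}=w_j-u_{E_j}$. Such a choice is possible. Indeed $w_j=w_{j-1}<2$ on $E_{j-1}$, so the set on the left is a compact subset of the open set on the right.

By induction, $w_j\ge0$ on $\T$: nothing is subtracted on $E_j$, and $w_j>1\ge u_{E_j}$ elsewhere on $\T$. Hence
\begin{equation}\label{e:sum}
\sum_{j<K}\int u_{E_j}\,d\sigma\le\int w\,d\sigma .
\end{equation}
The function $w_K$ is subharmonic in $S\setminus E_{K-1}$. It is less than $2$ on $E_{K-1}$ and equals $w-K$ on $\partial S$. So $w_K-2$ is at most the harmonic extension to $S$ of the boundary values $(w-K)^+$. On $\T$ this gives
$$w\le\sum_{j<K}u_{E_j}+2+C\int_{\partial S}(w-K)^+\,|dz| .$$
Apply \eqref{e:layer} to each $E_j$ and use \eqref{e:sum}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:stab}]
By density and homogeneity, we may assume that $h$ is a polynomial with $[h,h]\le1$. Let $k=\lceil\beta^{-1}\log\ell\rceil$. If $r<4k$, then $\varepsilon\ge1$ for large $C_0$, and the bound $\|h\|_\infty\le C$ suffices. So assume that $r\ge4k$.

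\emph{Step 1: $h$ is small at most Ritz values.} The spaces $V_i$ are orthogonal, so one of them satisfies $\|\K_{V_i}(h)\|^2_{HS}\le1/q$. Let $J$ be the compression of $A$ to this space, and let $P=\sum_{j\le k}h_jT_j$. The operators $P(J)$ and $\K_{V_i}(P)$ agree on $A^j\delta_{x_i}$ for $j<r-k$. Their difference thus has rank at most $k$. By \eqref{e:loc}, the Hilbert--Schmidt distance from $h(J)$ to this difference is at most
$$q^{-1/2}+C\sqrt r/\ell\le Cq^{-1/2}.$$
By the Eckart--Young theorem, we can delete $k$ Ritz values so that the sum of $h^2$ over the others is at most $C/q$. In the bipartite case we also delete the opposites of these $k$ values. Denote the remaining ones by $\lambda_j=\cos\theta_j$, $j\le r'$. Then $r'\ge r-2k\ge r/2$, and
$$\frac1{r'}\sum_{j\le r'}h(\lambda_j)^2\le\frac C\ell .$$

\emph{Step 2: a measure of small energy.} Let $\sigma$ be the convolution of $\frac1{2r'}\sum_j(\delta_{\theta_j}+\delta_{-\theta_j})$ with the Poisson kernel whose Fourier coefficients are $e^{-|n|/\ell}$. Let $F(z)=h(\cos z)$. Since $\|h\|_\rho\le1$, we have $\sum_n|n|\,|\widehat{F^2}(n)|\le C$. The smoothing therefore changes the mean of $F^2$ by at most $C/\ell$, and
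\begin{equation}\label{e:small}
\int F^2\,d\sigma\le C/\ell .
\end{equation}
With $\Phi(s)=-\log|1-e^{-2/\ell+is}|$, the energy is
$$\En(\sigma)=\frac1{2r'^2}\sum_{j,j'\le r'}\big(\Phi(\theta_j-\theta_{j'})+\Phi(\theta_j+\theta_{j'})\big).$$
We have both $\Phi\le\log\ell$ and $\Phi(s)\le1/\ell-\log|1-e^{is}|$. Use the first bound for $j=j'$ and the second otherwise. Since $|1-e^{i(s-t)}|\,|1-e^{i(s+t)}|=2|\cos s-\cos t|$, we get
$$\En(\sigma)\le\frac1\ell+\frac{\log\ell}{r'}-\frac1{2r'^2}\sum_{j\ne j'}\log\big(2|\lambda_j-\lambda_{j'}|\big).$$
Let $\gamma_d=\frac12\log(d/2)$. By Lemma~\ref{l:ritz}, the last sum taken over all $r$ Ritz values is at least $-2\gamma_dr^2$. We have removed at most $4kr$ terms, each at most $\log4$. Therefore
$$\En(\sigma)\le\gamma_d+\eta,\qquad \eta=C\,\frac{\log\ell}r .$$

\emph{Step 3: extrapolation.} Take $K=\lceil\frac12\log\ell\rceil$ and $w=\log^+(e^K|F|)$. By \eqref{e:small}, $\int w\,d\sigma\le C$. Also $(w-K)^+\le|F|^2$, whose integral over $\partial S$ is at most $C$ by Parseval's identity. Lemma~\ref{l:energy} gives
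$$\log\|h\|_\infty\le-K\big(1-U_\beta(\gamma_d)\big)+CK\eta+C .$$
The arc $[-\phi,\phi]$ with $\sin^2(\phi/2)=2/d$ is the preimage of $[1-4/d,1]$ under the cosine. Hence $1-U_\beta(\gamma_d)=2\alpha_1$, which proves the lemma with $\alpha_1$.

In the bipartite case, $\sigma$ is invariant under $z\mapsto z+\pi$. Its image under $z\mapsto2z$ then has energy $2\En(\sigma)$. Apply Lemma~\ref{l:energy} with parameters $2\beta$ and $2\gamma_d$ to this image and to the function
$$\tilde w(2z)=\max\big(w(z),w(z+\pi)\big).$$
We obtain the same bound with $1-U_{2\beta}(2\gamma_d)$ in place of $1-U_\beta(\gamma_d)$. For the arc $\{|\sin(z/2)|\le2/d\}$ in the cylinder of half-height $2\beta$, the function $u$ is $1-\omega_{[-2/d,2/d]}(\sin(z/2))$. Hence $1-U_{2\beta}(2\gamma_d)=2\alpha_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:plug}]
As in \cite{EL}, block inversion gives $\tilde Z_B=\tilde\theta^TX_O$, where
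$$\tilde\theta=-\K_{OB}(1/f)\,\K_B(1/f)^{-1}a .$$
The variable $\bar Z_B$ is the best approximation of $\tilde Z_B$ by a function of $X_W$. By \eqref{e:inv},
$$\E(\tilde Z_B-\bar Z_B)^2\le\bar M\|p_{O\setminus W}\tilde\theta\|_2^2\le Ce^{-cr}.$$

For $m\le g\le\bar M$, let $\theta(g)=\K_W(g)^{-1}\K_{WB}(g)a$, whose norm is at most $\bar M/m$. The deterministic vector $v=a-\theta(f)\in l^2(G)$ satisfies $p_Wf(A)v=0$. Therefore
$$\xi:=\theta(\hat f_N)-\theta(f)=\K_W(\hat f_N)^{-1}p_W(\hat f_N-f)(A)\,v .$$
The spectral measure $\mu_v$ of $v$ has mass at most $C$, so
$$\E\|\xi\|_2^2\le m^{-2}\int\E(\hat f_N-f)^2\,d\mu_v\le C\sup_{t\in\Sp(A)}\E(\hat f_N(t)-f(t))^2 .$$

It remains to handle the dependence between $\xi$ and $X_W$. By Gaussian regression, $X_W=TY+X'$, where $X'$ is centered, independent of $Y$, and has covariance at most $\bar M\Id$. The support of $V$ is at distance at least $r$ from $W$, so $\|T\|_{op}\le C\rho^{-r}$ by \eqref{e:loc}. As $\xi$ is a bounded function of $Y$,
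$$\E(\hat Z_B-\bar Z_B)^2=\E(\xi^TX')^2+\E(\xi^TTY)^2\le\bar M\,\E\|\xi\|_2^2+C\rho^{-2r}\dim V .\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:two}]
Let $f_0=(m+M)/2$ and $f_1=f_0+\tau h$. For a small constant $\tau>0$, both belong to $\F$. The Kullback divergence between the two laws of $X_{O_N}$ is at most $C\tau^2\|\K_{O_N}(h)\|_{HS}^2$, and an independent copy doubles it. By Pinsker's inequality, we may choose $\tau$ so that the two densities $p_0,p_1$ of the data are within $1/10$ in total variation.

The conditional expectation of $\tilde Z_B$ given the data is $0$ under $f_0$. Under $f_1$ it is $\theta^TX_{O_N}$, where $\theta=\tau\K_{O_N}(f_1)^{-1}\K_{O_NB}(h)a$. For any predictor, the sum of the two mean squared errors is thus at least
$$\int\big(\hat Z_B^2+(\hat Z_B-\theta^Tx)^2\big)\min(p_0,p_1)\ \ge\ \frac12\int(\theta^Tx)^2\min(p_0,p_1).$$
The event $(\theta^Tx)^2\ge f_0\|\theta\|_2^2$ has probability at least $3/10$ under $p_0$. The right-hand side is therefore at least $f_0\|\theta\|_2^2/10$. Finally $\|\theta\|_2\ge\tau\|\K_{O_NB}(h)a\|_2/\bar M$, and we maximize over $a$.
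\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cheb}]
Let $\varphi$ map $D\setminus E$ conformally onto an annulus $\{1<|\zeta|<R\}$, with $E$ corresponding to the unit circle. We normalize it to commute with conjugation and to be positive to the right of $E$. It is then negative to the left of $E$. We have $|\varphi|=R^{1-\omega_E}$, and the injectivity of $\varphi$ gives the monotonicity of $\omega_E$.

The function $\psi=(\varphi+1/\varphi)/2$ has the same real limits on both sides of $E$. It extends to a conformal map from $D$ onto an ellipse, and sends $E$ onto $[-1,1]$. Let $k$ be the least odd integer with $R^k\ge\sqrt n$, and set
$$h=R^{-k}T_k(\psi)=\tfrac12R^{-k}(\varphi^k+\varphi^{-k}).$$
Then $|h|\le R^{-k\omega_E}$ on $D$, and $|h|\ge\frac12R^{-k\omega_E}$ on $I\setminus E$, with the stated signs. Since $|h|\le1$ on $D$, Parseval's identity gives $\|h\|_\rho\le2$. Markov's inequality for $T_k$ on the interval $\psi(I)$ gives $\|h'\|_\infty\le Ck^2\|h\|_\infty$.
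\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:out}]
Take $h$ from Lemma~\ref{l:cheb}. It is at most $n^{-1/2}$ in modulus on $E$, and tends to $0$ uniformly on $I$. So $\|\K_{O_N}(h)\|_{HS}\le1+o(1)$. Let $\mu_o$ be the spectral measure of $\delta_o$. Its support is infinite by Lemma~\ref{l:ritz}, hence $\mu_o(E)>0$. For large $n$,
$$\|\K_{OB}(h)\|_{op}^2=\operatorname{Var}_{\mu_o}(h)\ge\mu_o(\{\lambda\})\,\mu_o(E)\,\big(|h(\lambda)|-n^{-1/2}\big)^2,$$
which is of order $n^{-\omega_E(\lambda)}$. By \eqref{e:loc}, replacing $O$ by $O_N$ changes the norm by at most $C\rho^{-1/m_N}$, which is negligible. Apply Lemma~\ref{l:two}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lat}]
Let $h$ be a polynomial with $[h,h]\le1$. Let $\mu$ be the spectral measure of a vertex for the unperturbed lattice operator. At least $cn$ vertices $x\in Q$ are at distance at least $N/8$ from $G\setminus Q$. For each of them, \eqref{e:loc} gives
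$$\|p_Qh(A)\delta_x\|_2^2\ge\int h^2\,d\mu-Ce^{-cN}.$$
Summing over these vertices yields $\int h^2\,d\mu\le C/n$.

Let $b=2\nu/d$ and $P(t)=(b^2-t^2)^\nu$. The measure $\mu$ is a convolution of $\nu$ arcsine laws, so its density is at least $cP$ on $E$. Hence
$$\int_E\frac{(Ph)^2(t)}{\sqrt{b^2-t^2}}\,dt\le\frac Cn .$$
With $\varphi,\psi,R$ as in the proof of Lemma~\ref{l:cheb}, expand $Ph=\sum_k a_kT_k(\psi)$. The last bound gives $|a_k|\le Cn^{-1/2}$. The map $\varphi$ extends conformally across the analytic curve $\partial D$, so Cauchy's formula and $\|h\|_\rho\le1$ give $|a_k|\le CR^{-k}$. Write $\omega=\omega_E(\lambda)\in(0,1)$. On the curve $|\varphi|=R^{1-\omega}$,
$$|Ph|\le C\sum_{k\ge0}\min(n^{-1/2},R^{-k})\,R^{k(1-\omega)}\le Cn^{-\omega/2}.$$
On this curve $|P|\ge c$. By symmetry the curve passes through $\pm\lambda$ and surrounds $(-\lambda,\lambda)$. The maximum principle completes the proof.
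\end{proof}

\end{document}
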